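# Track or Escape: A Sharp Stability Threshold for Adam under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when Adam with fixed $(\beta_1,\beta_2,\epsilon)$ is stable under covariate shift. The model is well-specified Gaussian linear regression whose feature covariance varies arbitrarily in time, with spectrum in $[\mu,L]$. Set $\kappa=L/\mu$. We identify an explicit effective condition number $\chi\le\sqrt\kappa$ of Adam's preconditioner and show that the dimension-free stability boundary is $(\sqrt\kappa-1)(\sqrt\chi-1)=2$. Below the boundary, warm-started Adam tracks a drifting minimizer at the SGD rate, up to logarithms. Above it, a periodic shift repels Adam from a minimizer that never moves. As $\epsilon\to0$, the boundary becomes $\kappa=\tau^4=11.4445\ldots$ for every $\beta_1<\sqrt{\beta_2}$, where $\tau$ is the tribonacci constant. For each $\kappa>\tau^4$ we construct one periodic, arbitrarily slow shift under which Adam diverges to infinity in probability for every step size, every $\epsilon$ and every initial point, including the minimizer. SGD is stable on all these problems.

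## 1 Introduction

We study online least squares with a time-varying data distribution:

$$
G_t(\theta)=\tfrac12\,\mathbb E\big(\langle X_t,\theta\rangle-Y_t\big)^2,\qquad X_t\sim\mathcal N(0,\Sigma_t),\quad Y_t=\langle X_t,\theta_t^\star\rangle+\sigma Z_t. \tag{LS}
$$

Two things can change in this model. Motion of the minimizer $\theta_t^\star$ is *drift*, and motion of $\Sigma_t$ is *covariate shift*. Tracking bounds for SGD charge only for drift, since a small population gradient step contracts the Euclidean distance to $\theta_t^\star$ whatever $\Sigma_t$ is.

Sahu, Sarkar, Hogan and Wells [SSHW26] prove a tracking bound for Adam [KB15] that also measures nonstationarity by drift alone. They obtain contraction by assuming *adaptive strong monotonicity*: the mean gradient, multiplied by a predictable version of Adam's preconditioner, is strongly monotone. They show by example that an unfavorable pairing of preconditioner and Hessian violates this assumption. This leaves open whether Adam itself can fail. In (LS), the same covariance generates both the Hessian and the preconditioner, so they cannot be paired at will. The iterates might also contract in some other norm.

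We therefore ask:

> *Can covariate shift alone drive Adam away from a minimizer that never moves, and exactly how ill-conditioned must the features be for this to happen?*

**Our contributions.** We find the threshold for unmodified, bias-corrected Adam.

1. **Tracking without a monotonicity assumption.** Near the minimizer, Adam's mean motion is that of a gradient method with a deterministic diagonal gain. The gain has condition number at most an explicit number $\chi$, however fast $\Sigma_t$ varies. If $(\sqrt\kappa-1)(\sqrt\chi-1)<2$, we prove a high-probability tracking bound whose floor can be made to vanish with the drift while $\beta_1,\beta_2$ stay fixed. It allows $\epsilon=0$.

2. **A matching instability theorem.** If $(\sqrt\kappa-1)(\sqrt\chi-1)>2$, a periodic shift makes the minimizer repelling. At $\epsilon=0$ the momentum parameters cancel from the criterion, and the critical condition number is $\tau^4$, where $\tau^3=\tau^2+\tau+1$. For $\beta_2\to1$ we obtain the critical $\epsilon$ in closed form.

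3. **Divergence that no step size or $\epsilon$ prevents.** For $\kappa>\tau^4$, one periodic shift makes Adam diverge for all $\alpha$, $\epsilon$ and $\theta_0$. Two Gaussian feature distributions suffice at $\kappa=14$, and four suffice at $\kappa=11.5$.

### 1.1 Related Work

The closest work is [SSHW26], which treats general losses on a domain of diameter $R$. Its tracking floor contains a term proportional to $\beta_1^2R^2/\epsilon^2$, which persists when the drift and the step size vanish. Zheng, Jin and Guo [ZJG26] prove tracking bounds for projected Adam with dependent, bounded data under an excitation condition. The admissible parameters they exhibit satisfy $\beta_1=O(\sqrt\alpha)$ and $1-\beta_2=O(\alpha^2)$, so the preconditioner moves more slowly than the iterates. Our model is narrower than either of theirs. Within it we obtain a vanishing floor for fixed $\beta_1,\beta_2$, together with a converse. The converse shows that excitation alone is insufficient when $\beta_1,\beta_2$ are fixed.

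Adam has well-known failures [RKK18, WK22, DDJW25, ZLC+26, HM26]. These examples use skewed gradient noise, or component losses that are nonconvex or disagree about the minimizer. In ours, every sample loss is convex, all population losses are strongly convex with the same minimizer, and the stochastic gradient at that minimizer is symmetric. The instability comes from the interaction between coordinates.

A related mechanism is classical in adaptive filtering. Signed-regressor LMS can be unstable on inputs that excite ordinary LMS [SMA+88], and for Gaussian inputs its mean dynamics involve $\operatorname{diag}(\Sigma)^{-1/2}\Sigma$ [Ewe90]. It is also standard that switching between stable systems can cause instability [Lib03].

Several of our tools are borrowed. The inequality $(\sqrt\kappa-1)(\sqrt\chi-1)<2$ is Strang's criterion for positivity of a symmetrized matrix product [Str62], and its proof by angles follows Gustafson [Gus68]. Averaging over windows is standard in stochastic approximation [KY97]. Our mean field is a nonstationary analogue of the Adam vector field of Dereich and Jentzen [DJ24]. The new steps are to bound Adam's gain sharply under arbitrary shifts, and to show that covariances alone can realize Strang's extremal configuration and sustain it indefinitely.

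## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator vector of $S$. Squares, square roots and quotients of vectors are coordinatewise. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $(\mu,L,\beta_1,\beta_2)$.

### 2.1 Problem setup

**Assumption 2.1 (Gaussian regression under shift).** The sequences $\Sigma_t\in\mathbb R^{d\times d}$ and $\theta_t^\star\in\mathbb R^d$ are deterministic, with

$$
0\prec\mu I\preceq\Sigma_t\preceq LI,\qquad \|\theta_t^\star-\theta_{t-1}^\star\|\le\Delta .
$$

The variables $X_t\sim\mathcal N(0,\Sigma_t)$ and $Z_t\sim\mathcal N(0,1)$ in (LS) are all independent, and $\sigma>0$.

Fix $\alpha>0$, $\epsilon\ge0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. Starting from $\theta_0\in\mathbb R^d$ and $m_0=v_0=0$, Adam computes

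$$
\begin{aligned}
g_t&=X_t\big(\langle X_t,\theta_{t-1}\rangle-Y_t\big),\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
u_t&=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon},\qquad \theta_t=\theta_{t-1}-\alpha u_t .
\end{aligned}\tag{Adam}
$$

This is almost surely well defined even when $\epsilon=0$. Let $e_t=\theta_t-\theta_t^\star$, and let $\mathcal F_t$ be generated by the data up to time $t$.

### 2.2 The effective condition number of the preconditioner

Let $(\zeta_j)_{j\in\mathbb Z}$ be independent copies of the product of two independent standard normal variables. For $\lambda>0$ and $\xi\ge0$, define

$$
M=(1-\beta_1)\sum_{j\ge0}\beta_1^j\zeta_j^2,\qquad V=(1-\beta_2)\sum_{j\ge0}\beta_2^j\zeta_j^2,\qquad
\pi(\lambda,\xi)=\mathbb E\,\frac{M}{\sqrt{\lambda V}+\xi}.
$$

We will show that $\pi(\lambda,\epsilon/\sigma)/\sigma$ is Adam's mean gain on a feature of variance $\lambda$. Set

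$$
\chi(\xi)=\frac{\pi(\mu,\xi)}{\pi(L,\xi)},\qquad \mathcal I(\xi)=(\sqrt\kappa-1)\big(\sqrt{\chi(\xi)}-1\big).
$$

With $q=\beta_1/\sqrt{\beta_2}<1$, we have $M/\sqrt V\le(1-\beta_2)^{-1/2}\sum_{j\ge0}q^j|\zeta_j|$. Hence $\pi$ is finite and continuous, including at $\xi=0$. Comparing denominators gives

$$
1\le\chi(\xi)\le\sqrt\kappa=\chi(0). \tag{2.1}
$$

Also $\chi(\xi)\to1$ as $\xi\to\infty$, because $\xi\pi(\lambda,\xi)\to\mathbb EM=1$. Both directions of our result use the factorization

$$
4\sqrt{\kappa\chi}-(\kappa-1)(\chi-1)=(2-\mathcal I)\big(\sqrt{\kappa\chi}+\sqrt\kappa+\sqrt\chi-1\big). \tag{2.2}
$$

## 3 Theoretical Results

### 3.1 Tracking below the threshold

The first theorem places no restriction on how quickly the covariance changes. It is proved in Appendix B.

**Theorem 3.1 (High-probability tracking).** *Suppose Assumption 2.1 holds and $\mathcal I(\xi)<2$, where $\xi=\epsilon/\sigma$. There are $c,C>0$, depending only on $(\mu,L,\beta_1,\beta_2,\xi)$, with the following property. Let $T\ge1$, $\delta\in(0,1)$ and $\ell=\max\{1,\log(dT\sigma/(\alpha\delta))\}$. If*

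$$
\|e_0\|\le c\sigma,\qquad \Delta\le c\alpha,\qquad \alpha d\ell^2\le c\sigma,
$$

*then with probability at least $1-\delta$, for all $t\le T$,*

$$
\|e_t\|^2\le C\left(e^{-c\alpha t/\sigma}\|e_0\|^2+\frac{\sigma^2\Delta^2}{\alpha^2}+\alpha\sigma d\ell^2\right). \tag{3.1}
$$

*If $\mathcal I(0)<2$, the constants can be chosen uniformly over $\xi\in[0,1]$.*

Up to logarithms, these are the initialization, drift and noise terms of SGD with step size $\alpha/\sigma$. For small drift, balancing the last two gives a floor of order $(\sigma^2d\ell^2\Delta)^{2/3}$.

With Gaussian data, the almost-sure monotonicity assumption of [SSHW26] cannot hold literally, because $v_t$ is unbounded. Our proof derives an averaged version, $\langle x,D_t\Sigma_tx\rangle\ge c\|x\|^2/\sigma$, for a deterministic gain $D_t$. The next theorem shows that this route loses nothing in the worst case over shifts and dimensions.

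### 3.2 Repulsion above the threshold

Call $(\Sigma_t)$ a *$\delta_0$-slow periodic shift* if it is periodic, $\mu I\preceq\Sigma_t\preceq LI$, and $\|\Sigma_{t+1}-\Sigma_t\|\le\delta_0$ for all $t$.

**Theorem 3.2 (Repulsion from a fixed minimizer).** *Let $\mathcal I(\xi)>2$ and $\delta_0>0$. There are a dimension $d$, a $\delta_0$-slow periodic shift and constants $c,C>0$, all depending only on $(\mu,L,\beta_1,\beta_2,\xi,\delta_0)$, with the following property. If $\Delta=0$, $\epsilon=\xi\sigma$, $\alpha\le c\sigma$ and*

$$
e_0=2(\alpha\sigma^2)^{1/3}\,\mathbf 1/\sqrt d, \tag{3.2}
$$

*then with probability at least $1-C(\alpha/\sigma)^{2/3}$,*

$$
\max_{t\le C(\sigma/\alpha)\log(\sigma/\alpha)}\|e_t\|\ge c\sigma .
$$

The proof is in Appendix C. As $\alpha\to0$, the bound (3.1) would force this maximum to zero. Thus Theorem 3.1 fails whenever $\mathcal I(\xi)>2$.

**Corollary 3.3 (Critical condition number and critical $\epsilon$).** *Let $\tau=1.8392\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$.*

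1. *If $\kappa<\tau^4$, Theorem 3.1 applies for every admissible $(\beta_1,\beta_2,\epsilon)$.*
2. *If $\kappa>\tau^4$, then for every admissible $(\beta_1,\beta_2)$, Theorem 3.2 applies for all sufficiently small $\epsilon/\sigma\ge0$.*
3. *Fix $\mu,L,\sigma$ and $\epsilon>0$, and put*
$$
\epsilon_\star=\frac{\sigma\sqrt\mu}{4}\left(\kappa-3\sqrt\kappa-1-\frac1{\sqrt\kappa}\right).
$$
*For all $\beta_2$ sufficiently close to $1$, Theorem 3.1 applies if $\epsilon>\epsilon_\star$, and Theorem 3.2 applies if $\epsilon<\epsilon_\star$.*

*Proof.* With $y=\kappa^{1/4}$, we have $\mathcal I(0)-2=y^3-y^2-y-1$. Parts 1 and 2 follow from (2.1) and continuity.

For part 3, note that $\mathbb EM=\mathbb EV=1$, $\mathbb EM^2\le9$ and $\operatorname{Var}V\le8(1-\beta_2)$. For $\xi>0$, it follows that $\chi(\xi)\to(\sqrt L+\xi)/(\sqrt\mu+\xi)$ as $\beta_2\to1$. The condition $\mathcal I<2$ is equivalent to $\chi(\sqrt\kappa-1)^2<(\sqrt\kappa+1)^2$. Substituting the limit and solving for $\xi$ gives $\xi>\epsilon_\star/\sigma$. The reverse inequality is treated in the same way. ∎

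**Comparison with SGD and the role of $\epsilon$.** When $\Delta=0$, Gaussian fourth moments give

$$
\mathbb E[\|g_t\|^2\mid\mathcal F_{t-1}]\le dL\sigma^2+(d+2)L\,e_{t-1}^\top\Sigma_te_{t-1}.
$$

Consequently SGD with step size $\alpha'\le1/((d+2)L)$ satisfies

$$
\mathbb E\|e_t\|^2\le(1-\alpha'\mu)^t\|e_0\|^2+\alpha'\kappa d\sigma^2
$$

under every shift and for every $\kappa$. The threshold is therefore a cost of adaptivity.

Increasing $\epsilon$ is an empirical remedy for instability under task changes [LZN+23], and part 3 says how much is needed. For $\mu=1$ and $L=100$, it gives $\epsilon_\star=17.225\,\sigma$. This exceeds $10\sigma$, the largest possible root-mean-square gradient coordinate at the minimizer. At this conditioning, worst-case stability requires $\epsilon$ to dominate Adam's denominator.

**Remark 3.4 (Standardization, stationarity and projection).** The bound (3.1) holds for every $\kappa$ if all features have the same constant variance, even when their correlations shift. It also holds for every $\kappa$ if $\Sigma_t$ is constant. Both statements are proved at the end of Appendix B. In particular, Adam is locally stable on each individual distribution used in Theorem 3.2.

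Theorems 3.1 and 3.2 also hold for Adam projected onto a set containing the ball of radius $\sigma$ around each minimizer. The relevant part of the trajectory stays in those balls.

## 4 Divergence for every step size

Theorem 3.2 leaves open whether the error saturates at the noise scale. Above $\tau^4$ it does not. As the error grows, the residual grows with it, and both $\sigma$ and $\epsilon$ become negligible.

**Theorem 4.1 (Divergence under pure covariate shift).** *Let $\kappa>\tau^4$ and $\delta_0>0$. There are a dimension $d$, a $\delta_0$-slow periodic shift and constants $c,C>0$, all depending only on $(\mu,L,\beta_1,\beta_2,\delta_0)$, such that the following hold when $\Delta=0$. Let*

$$
\mathcal E=\Big\{\liminf_{t\to\infty}\|e_t\|/t\ge c\alpha\Big\}.
$$

1. **(Escape from near the minimizer.)** *If $\epsilon\le c\sigma$, $\alpha\le c\sigma$ and $e_0$ is given by (3.2), then $\mathbb P(\mathcal E)\ge1-C(\alpha/\sigma)^{2/3}$.*
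2. **(Arbitrary step size, $\epsilon$ and initialization.)** *For all $\alpha,\sigma>0$, $\epsilon\ge0$ and $\theta_0\in\mathbb R^d$, we have $\|e_t\|\to\infty$ in probability and $\mathbb P(\mathcal E)>0$. In particular, $\liminf_t\mathbb E\|e_t\|^2/t^2>0$.*

The proof is in Appendix C. For large $\epsilon$, Theorems 3.1 and 4.1 both apply to this shift. A warm start with small $\alpha$ then stays near the minimizer for a time at least exponential in $\sqrt{\sigma/(\alpha d)}$, but it eventually leaves. Thus a large $\epsilon$ delays divergence without removing it.

## 5 Explicit Examples

The construction splits the coordinates into $K$ equal blocks. Each *task* is a covariance that gives variance close to $\mu$ to a fraction $f$ of the blocks, and variance close to $L$ to the others. A rank-two perturbation reverses the sign of the mean gradient on the low-variance coordinates when the error is parallel to $\mathbf 1$. In high dimension this perturbation barely changes the variances, so it barely changes Adam's normalization.

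Appendix C shows that cycling through all $\binom K{fK}$ tasks causes instability whenever

$$
\Psi(f,\chi):=(\kappa-1)(\chi-1)\sqrt{f(1-f)}-2\sqrt\kappa\,(1-f+f\chi)>0. \tag{5.1}
$$

For Theorem 4.1 the relevant value is $\chi=\sqrt\kappa$. In both examples below, switches are abrupt, and the dimension and holding time are sufficiently large.

**Example 5.1 (Two tasks).** For $K=2$ and $f=1/2$, condition (5.1) becomes $\kappa>7+4\sqrt3=13.92\ldots$.

Take $\mu=1$, $L=16$ and an error that is a positive multiple of $\mathbf 1$. By (C.1), the mean gradient coordinates are proportional to $-28$ on the low-variance half and $92$ on the other half. The second task exchanges the halves. Over a cycle, SGD sees $92-28>0$ in each coordinate and moves inward. Adam effectively divides by the feature standard deviations, which tend to $1$ and $4$. It sees $23-28<0$ and moves outward.

**Example 5.2 (Four tasks).** For $K=4$, $f=1/4$ and $\kappa=11.5$,

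$$
4\Psi=\sqrt3(\kappa-1)(\sqrt\kappa-1)-2\sqrt\kappa(3+\sqrt\kappa)>43.48-43.35>0 .
$$

Four tasks therefore cause divergence within half a percent of $\tau^4$.

## 6 Conclusion

In Gaussian regression, an averaged form of adaptive strong monotonicity gives the exact dimension-free boundary for Adam's local stability under covariate shift. Below the boundary, fixed momentum parameters leave no persistent error floor. Above $\kappa=\tau^4$, Adam can diverge with zero drift, so no bound in terms of drift, noise and conditioning alone can control it for all time.

Three cases remain open. We do not decide the equality case $\mathcal I=2$. Our tracking theorem needs a warm start, and we do not claim global stability below $\tau^4$. Finally, our examples use a sufficiently large dimension, and the threshold in a fixed dimension may be higher.

# Appendix

## A Mean dynamics of Adam under covariate shift

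This appendix reduces a window of Adam steps to one deterministic step with a controlled error. Its constants do not depend on $d,\alpha,\sigma,\epsilon$ or $\Delta$.

### A.1 Notation and elementary bounds

For $1\le k\le t$, let $T_{t,k}=(1-\beta_1)\beta_1^{t-k}g_k/(\sqrt{v_t}+\epsilon)$. Since $v_t\ge(1-\beta_2)\beta_2^{t-k}g_k^2$,

$$
\|T_{t,k}\|_\infty\le(1-\beta_1)(1-\beta_2)^{-1/2}q^{t-k}. \tag{A.1}
$$

Each coordinate of $u_t$ is the corresponding coordinate of $\sum_kT_{t,k}$, multiplied by a bias-correction factor in $[(1-\beta_2^t)^{1/2},(1-\beta_1^t)^{-1}]$. Hence, for any gradient sequence,

$$
\|u_t\|_\infty\le U:=\frac1{(1-q)\sqrt{1-\beta_2}},\qquad \|e_t-e_{t-1}\|\le b:=\alpha U\sqrt d+\Delta .
$$

The same calculation gives $|m_t|\le U\sqrt{v_t}$ coordinatewise.

Fix $\vartheta\in(0,1]$ so small that $\bar q:=\max\{\beta_1\beta_2^{-(1+\vartheta)/2},\sqrt{\beta_2}\}<1$. Let $\|\cdot\|_*$ be the $\ell_{2+2\vartheta}$ norm. Set $\Sigma_j=\Sigma_1$ for $j\le0$, and define

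$$
\nu(x)=\sigma+\|x\|,\qquad \nu_j(x)=\sqrt{\sigma^2+x^\top\Sigma_jx},\qquad \omega(x)=\sup_j\frac{\|\Sigma_jx\|_*}{\nu(x)},
$$

$$
a_{j,i}(x)=\sqrt{(\Sigma_j)_{ii}}\;\nu_j(x),\qquad r_{j,i}(x)=\frac{(\Sigma_jx)_i}{a_{j,i}(x)} .
$$

Thus $r_{j,i}(x)$ is the correlation between feature $i$ and the residual when the error is $x$. We have $c\nu(x)\le a_{j,i}(x)\le C\nu(x)$ and $\nu(x)\omega(x)\le L\|x\|$.

For a bounded positive sequence $\mathbf a=(a_j)_{j\in\mathbb Z}$ and $k\le t$, put

$$
\bar v_t(\mathbf a)=(1-\beta_2)\sum_{j\le t}\beta_2^{t-j}a_j^2\zeta_j^2,\qquad
p_{t,k}(\mathbf a)=(1-\beta_1)\beta_1^{t-k}\,\mathbb E\frac{\zeta_k^2}{\sqrt{\bar v_t(\mathbf a)}+\epsilon}.
$$

Let $D_{t,k}(x)$ be the diagonal matrix with $i$th entry $p_{t,k}\big((a_{j,i}(x))_j\big)$. The total gain of sample $k$ and the mean field at time $t$ are

$$
D_k(x)=\sum_{t\ge k}D_{t,k}(x),\qquad F_t(x)=\sum_{k\le t}D_{t,k}(x)\Sigma_kx .
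$$

**Lemma A.1 (Properties of the gain).**

1. *$\|D_{t,k}(x)\|\le Cq^{t-k}/\nu(x)$ and $\|F_t(x)\|\le C\|x\|/\nu(x)$.*
2. *If $\|y-x\|\le\nu(x)/2$, then $\|D_k(y)-D_k(x)\|\le C\|y-x\|/\nu(x)^2$ and $\|F_t(y)-F_t(x)\|\le C\|y-x\|/\nu(x)$.*
3. *If $a_j=\nu\sqrt\lambda$ for all $j$, then $\sum_{t\ge k}p_{t,k}(\mathbf a)=\pi(\lambda,\epsilon/\nu)/\nu$.*
4. *For every covariance sequence, $\pi(L,\epsilon/\sigma)I\preceq\sigma D_k(0)\preceq\pi(\mu,\epsilon/\sigma)I$.*

*Proof.* For part 1, retain only the $k$th term of $\bar v_t$.

The function $p_{t,k}$ is nonincreasing in each $a_j$, and $p_{t,k}(\lambda\mathbf a)\ge p_{t,k}(\mathbf a)/\lambda$ for $\lambda\ge1$. Hence changing all scales by factors in $[1/\lambda,\lambda]$ changes $p_{t,k}$ by a factor in the same interval. Replacing $x$ by $y$ permits $\lambda=1+C\|y-x\|/\nu(x)$. Together with part 1, this proves part 2.

Part 3 follows by shifting the indices of the i.i.d. sequence $(\zeta_j)$ in each summand. Part 4 follows from part 3 and monotonicity, because $a_{j,i}(0)\in[\sigma\sqrt\mu,\sigma\sqrt L]$. ∎

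The next estimate compares denominators without introducing negative powers of $\epsilon$.

**Lemma A.2 (Comparison of denominators).** *Suppose random variables $A,A'$ satisfy $A,A'\ge c\nu^2\beta_2^{j}\zeta_k^2$ and $\mathbb E|\sqrt A-\sqrt{A'}|\le\nu B$, where $j\ge0$. Then*

$$
\beta_1^j\,\mathbb E\left[\zeta_k^2\left|\frac1{\sqrt A+\epsilon}-\frac1{\sqrt{A'}+\epsilon}\right|\right]\le\frac{C\bar q^{\,j}B^\vartheta}{\nu}.
$$

*Proof.* The absolute difference is at most $\max\{A^{-1/2},A'^{-1/2}\}$. It is also at most $|\sqrt A-\sqrt{A'}|/\sqrt{AA'}$. The expectation is therefore at most

$$
C\nu^{-1}\min\{\beta_2^{-j/2},\beta_2^{-j}B\}\le C\nu^{-1}\beta_2^{-(1+\vartheta)j/2}B^\vartheta. \qquad∎
$$

### A.2 The conditional mean of one update

**Lemma A.3 (One-step mean).** *There are $c_1,c_2>0$ with the following property. Let $t\ge n\ge1$ and $x=e_{t-n}$. If $\omega(x)\le c_1$ and $\|v_{t-n}\|_\infty\le4\beta_2^{-n/2}\nu(x)^2$, then*

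$$
\big\|\mathbb E[u_t\mid\mathcal F_{t-n}]-F_t(x)\big\|\le C\omega(x)^{1+\vartheta}+C\sqrt d\left(e^{-c_2n}+\frac{n^2b}{\nu(x)}\right).
$$

*Proof.* Put $s=t-n$ and $\nu=\nu(x)$, and condition on $\mathcal F_s$. We may assume that $nb/\nu$ is below a small constant. Otherwise the claim follows from $\|u_t\|\le U\sqrt d$ and $\|F_t(x)\|\le C$.

Fix a coordinate $i$, and write $a_j=a_{j,i}(x)$ and $r_j=r_{j,i}(x)$. Choose $c_1$ so that $|r_j|\le1/4$.

*Step 1: freeze the error.* Let $s<j\le t$ and $y=\theta_{j-1}-\theta_j^\star$, so that $\|y-x\|\le nb$. Given $\mathcal F_{j-1}$, the variable $g_{j,i}/a_j$ is the product of a centered Gaussian pair with standard deviations $1$ and $\lambda=a_{j,i}(y)/a_j$, and correlation $r=r_{j,i}(y)$. We have

$$
|\lambda-1|+|r-r_j|\le Cnb/\nu .
$$

The density of the pair is Lipschitz in $L^1$ as a function of $(\lambda,r)\in[1/2,2]\times[-1/2,1/2]$. The conditional law of $g_{j,i}$ is therefore within $Cnb/\nu$ in total variation of the law of $a_j\tilde\zeta_j$, where

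$$
\tilde\zeta_j=W_j\Big(r_jW_j+\sqrt{1-r_j^2}\,W_j'\Big)
$$

and all $W_j,W_j'$ are fresh independent standard normals.

The coordinate $u_{t,i}$ is a function of $(g_{j,i})_{j\le t}$ bounded by $U$. Replace $g_{t,i},g_{t-1,i},\ldots,g_{s+1,i}$, in that order, by the variables $a_j\tilde\zeta_j$. This changes the expectation by at most $Cn^2b/\nu$. We work with the replaced sequence from now on and suppress the index $i$ on $u$, $v$ and $T$. We realize $\zeta_j=W_jW_j'$, so that $\mathbb E|\tilde\zeta_j-\zeta_j|\le2|r_j|$.

By (A.1) and $t\ge n$, discarding the bias correction and the terms with $k\le s$ gives

$$
u_t=\sum_{k=s+1}^tT_{t,k}+O(e^{-cn}).
$$

*Step 2: expand in the correlation of sample $k$.* With the other samples fixed, $T_{t,k}=\phi(\tilde\zeta_k)$ for an odd function $\phi$ bounded by $Cq^{t-k}$. Let $\varphi_r$ be the standard bivariate normal density with correlation $r$. It satisfies

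$$
\partial_r\varphi_r(z,z')\big|_{r=0}=zz'\varphi_0(z,z'),\qquad \sup_{|r|\le1/2}\|\partial_r^2\varphi_r\|_{L^1}<\infty .
$$

Oddness gives $\mathbb E\phi(\zeta_k)=0$. Taylor's theorem then yields $\mathbb E\phi(\tilde\zeta_k)=r_k\mathbb E[\zeta_k\phi(\zeta_k)]+O(q^{t-k}r_k^2)$. Since $a_kr_k=(\Sigma_kx)_i$,

$$
\mathbb ET_{t,k}=(\Sigma_kx)_i\,(1-\beta_1)\beta_1^{t-k}\,\mathbb E\frac{\zeta_k^2}{\sqrt{A_k}+\epsilon}+O(q^{t-k}r_k^2), \tag{A.2}
$$

where $A_k$ is $v_t$ with $\tilde\zeta_k$ replaced by $\zeta_k$.

*Step 3: replace the denominator.* Let $B=\sum_{j=s+1}^t\bar q^{\,t-j}|r_j|$, so that $B\le C$. The triangle inequality in $\ell_2$ gives

$$
|\sqrt{A_k}-\sqrt{\bar v_t}|\le\beta_2^{n/2}\big(\sqrt{v_s}+\sqrt{\bar v_s}\big)+\sum_{j=s+1}^t\beta_2^{(t-j)/2}a_j|\tilde\zeta_j-\zeta_j| .
$$

The expectation of the right side is at most $C\nu(\beta_2^{n/4}+B)$. Both $A_k$ and $\bar v_t$ are at least $c\nu^2\beta_2^{t-k}\zeta_k^2$. By Lemma A.2, replacing $A_k$ by $\bar v_t$ in (A.2) costs at most $C\bar q^{\,t-k}|r_k|(\beta_2^{n/4}+B)^\vartheta$.

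Sum over $k$. Jensen's inequality gives $B^{1+\vartheta}\le C\sum_k\bar q^{\,t-k}|r_k|^{1+\vartheta}$, and the terms of $F_t(x)$ with $k\le s$ contribute $O(q^n)$. Hence the total error in coordinate $i$ is at most

$$
C\sum_{k=s+1}^t\bar q^{\,t-k}|r_{k,i}(x)|^{1+\vartheta}+Ce^{-c_2n}+Cn^2b/\nu .
$$

For each $k$, we have $\big(\sum_i|r_{k,i}(x)|^{2+2\vartheta}\big)^{1/2}\le C\omega(x)^{1+\vartheta}$. Minkowski's inequality completes the proof. ∎

### A.3 A window of updates

Call a time $s$ *$n$-tame* if $\|v_s\|_\infty\le\beta_2^{-n/2}\nu(e_s)^2$. Time $0$ is $n$-tame for every $n$, and tameness is preserved when $n$ increases.

**Lemma A.4 (Window estimate).** *There is $c_0\in(0,1)$ with the following property. Let $N\ge n\ge1$, and let $s$ be $n$-tame. Put $x=e_s$, $\nu=\nu(x)$, $h=\alpha N/\nu$ and*

$$
\rho=\alpha n\sqrt{dN}+\alpha N\sqrt d\,\big(e^{-c_2n}+n^2b/\nu\big)+N\Delta .
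$$

*Suppose $\omega(x)+h+\rho/\nu\le c_0$. Given $\mathcal F_s$, with probability at least $1-CdNe^{-cn}$, the time $s+N$ is $n$-tame and*

$$
\max_{s\le t\le s+N}\|e_t-x\|\le C(h\|x\|+\rho), \tag{A.3}
$$

$$
\Big\|e_{s+N}-x+\alpha\sum_{k=s+1}^{s+N}D_k(x)\Sigma_kx\Big\|\le C\big(h\nu\,\omega(x)^{1+\vartheta}+h^2\|x\|+\rho\big). \tag{A.4}
$$

*Proof.* We may assume $\beta_2^{-n/4}\ge8$, since otherwise the probability bound is vacuous for large $C$. Let $\mathcal B$ be the ball of radius $c_3\nu$ around $x$. For small $c_3\le1/2$ and small $c_0$, every $y\in\mathcal B$ satisfies

$$
\nu/2\le\nu(y)\le2\nu,\qquad \omega(y)\le2\omega(x)+2L\|y-x\|/\nu\le c_1. \tag{A.5}
$$

We work on the intersection of two events. The first is that, for every $i$ and every $t\le s+N$,

$$
\Big|\sum_{j=s+n+1}^t\big(u_{j,i}-\mathbb E[u_{j,i}\mid\mathcal F_{j-n}]\big)\Big|\le3Un\sqrt N .
$$

Each residue class of $j$ modulo $n$ gives a martingale with at most $N/n$ increments, each bounded by $2U$. The maximal Azuma–Hoeffding inequality at level $3U\sqrt N$ bounds the total failure probability by $2dne^{-n}$.

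The second event is that $\|g_t\|_\infty^2\le\beta_2^{-n/4}\nu^2$ whenever $s<t\le s+N$ and $e_{t-1}\in\mathcal B$. At such times $\mathbb E[g_{t,i}^2\mid\mathcal F_{t-1}]\le C\nu^2$, because $\Delta\le\rho\le\nu$. By Markov's inequality, this event fails with probability at most $CdN\beta_2^{n/4}$.

Let $R_t=\max_{s\le j\le t}\|e_j-x\|$, and suppose inductively that $e_s,\ldots,e_{t-1}\in\mathcal B$. Then $\|v_j\|_\infty\le\beta_2^{-n/2}\nu^2$ for $s\le j\le t$. By (A.5), Lemma A.3 applies to every $u_j$ with $s+n<j\le t$. Combining it with Lemma A.1(2), (A.5) and the first event gives

$$
\Big\|e_t-x+\alpha\sum_{j=s+1}^tF_j(x)\Big\|\le C\big(h\nu\,\omega(x)^{1+\vartheta}+hR_{t-1}+\rho\big). \tag{A.6}
$$

Here the first $n$ steps cost at most $C\alpha n\sqrt d\le C\rho$, and the drift costs at most $N\Delta\le\rho$.

Lemma A.1(1) and $\nu\omega(x)\le L\|x\|$ now give $R_t\le C(h\|x\|+hR_t+\rho)$. For small $c_0$, this implies $R_t\le2C(h\|x\|+\rho)\le c_3\nu$. This closes the induction and proves (A.3).

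The sums $\sum_{j=s+1}^{s+N}F_j(x)$ and $\sum_{k=s+1}^{s+N}D_k(x)\Sigma_kx$ differ only in terms $D_{j,k}(x)\Sigma_kx$ with $k\le s<j$ or $k\le s+N<j$. By Lemma A.1(1), these have total norm at most $C\sum_{l\ge1}lq^l\le C$. Since $\alpha\le\rho$, (A.4) follows from (A.3) and (A.6).

Finally, $N\ge n$ gives

$$
\|v_{s+N}\|_\infty\le\big(\beta_2^{N-n/2}+\beta_2^{-n/4}\big)\nu^2\le8\beta_2^{-n/4}\nu(e_{s+N})^2\le\beta_2^{-n/2}\nu(e_{s+N})^2. \qquad∎
$$

Partitioning over the values of $(s,n,N)$ shows that the lemma also applies when $s$ is a finite stopping time and $n,N$ are $\mathcal F_s$-measurable.

## B Proofs for tracking below the threshold

We include a proof of the matrix inequality that we need.

**Lemma B.1 (Strang's criterion [Str62, Gus68]).** *Suppose $0\prec pI\preceq D\preceq\chi pI$, $\mu I\preceq\Sigma\preceq\kappa\mu I$, and $(\sqrt\kappa-1)(\sqrt\chi-1)<2$. Then $\langle x,D\Sigma x\rangle\ge\gamma\|x\|^2$ for all $x$, where*

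$$
\gamma=p\mu\,\frac{4\sqrt{\kappa\chi}-(\kappa-1)(\chi-1)}{(\kappa+1)(\chi+1)}>0 .
$$

*Proof.* The vector $\Sigma x$ lies in the ball with center $\mu(\kappa+1)x/2$ and radius $\mu(\kappa-1)\|x\|/2$. Its angle with $x$ is therefore at most $\arcsin\frac{\kappa-1}{\kappa+1}$. Likewise, the angle between $Dx$ and $x$ is at most $\arcsin\frac{\chi-1}{\chi+1}$.

The angle between $Dx$ and $\Sigma x$ is at most the sum of these two angles. The cosine of the sum is the displayed fraction, which is positive by (2.2). Finally, $\|Dx\|\|\Sigma x\|\ge p\mu\|x\|^2$. ∎

**Proof of Theorem 3.1.** Lemmas A.1(4) and B.1 give a constant $\gamma=\gamma(\xi)>0$ such that

$$
\langle x,\sigma D_k(0)\Sigma_kx\rangle\ge\gamma\|x\|^2\qquad\text{for all }k\text{ and }x. \tag{B.1}
$$

The rest of the proof depends on $\xi$ only through a lower bound on $\gamma$. If $\mathcal I(0)<2$, then (2.1) and continuity make that bound uniform on $[0,1]$.

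Let $\eta\in(0,1/2)$ be a small constant, fixed below. Take $N=\lceil\eta\sigma/\alpha\rceil$ and $n=\lceil C_1\ell\rceil$. The constant $c$ in the theorem is chosen last. For small $c$, we have $n\le N\le\sigma/\alpha$ and $\bar h:=\alpha N/\sigma\in[\eta,2\eta]$.

Choose $C_1$ so that the failure probability in Lemma A.4 is at most $\delta/T$ and $e^{-c_2n}\sqrt N\le1$. The hypothesis $\alpha d\ell^2\le\sigma$ implies $\alpha d\ell^2\le\ell\sqrt{\alpha\sigma d}$ and $\ell^2\sqrt d\le\sigma/\alpha$. Consequently

$$
\rho\le\bar\rho:=C\big(\ell\sqrt{\alpha\sigma d}+\sigma\Delta/\alpha\big).
$$

Suppose $s$ is $n$-tame and $x=e_s$ satisfies $\|x\|\le\eta\sigma$. Then $\omega(x)\le L\|x\|/\sigma\le L\eta$, so Lemma A.4 applies for small $\eta$ and $c$. Put

$$
\bar A=\frac\sigma N\sum_{k=s+1}^{s+N}D_k(0)\Sigma_k .
$$

By (A.4) and Lemma A.1(2),

$$
\|e_{s+N}-(I-\bar h\bar A)x\|\le C\bar h\eta^\vartheta\|x\|+C\bar\rho .
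$$

By (B.1) and $\|\bar A\|\le C$, we have $\|(I-\bar h\bar A)x\|\le(1-\gamma\bar h+C\bar h^2)\|x\|$. Fixing $\eta$ sufficiently small gives

$$
\|e_{s+N}\|\le(1-\gamma\eta/2)\|e_s\|+C\bar\rho .
$$

Now choose $c\le\eta$ so that $C\bar\rho\le\gamma\eta^2\sigma/2$. Then $\|e_{s+N}\|\le\eta\sigma$ and $s+N$ is $n$-tame, so the argument can be repeated. At most $T$ windows are needed. With probability at least $1-\delta$, their endpoints satisfy

$$
\|e_{jN}\|\le(1-\gamma\eta/2)^j\|e_0\|+\frac{2C\bar\rho}{\gamma\eta}.
$$

Use (A.3) for intermediate times and square to obtain (3.1). ∎

**Proof of the first two claims in Remark 3.4.** The condition $\mathcal I<2$ was used only to obtain (B.1). If $(\Sigma_t)_{ii}=\lambda$ for all $t$ and $i$, then $\sigma D_k(0)=\pi(\lambda,\xi)I$, and (B.1) holds with $\gamma=\mu\pi(L,\xi)$. If $\Sigma_t=\Sigma$ is constant, then (B.1) holds with the same $\gamma$ in the inner product $x^\top\Sigma y$. The proof applies in the corresponding norm, which is equivalent to the Euclidean norm with constants depending only on $\mu,L$. ∎

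## C Proofs for instability above the threshold

Throughout this appendix, $\Delta=0$ and $\xi\ge0$ is a fixed number with $\mathcal I(\xi)>2$. We do not yet require $\xi=\epsilon/\sigma$. Write $p_+=\pi(\mu,\xi)$, $p_-=\pi(L,\xi)$ and $\chi=p_+/p_-$.

### C.1 Construction of the shift

By (2.2),

$$
\Psi\Big(\frac1{1+\chi},\chi\Big)=\frac{\sqrt\chi}{1+\chi}\Big((\kappa-1)(\chi-1)-4\sqrt{\kappa\chi}\Big)>0 .
$$

Hence there is a rational $f\in(0,1)$ satisfying (5.1). Fix any such $f$, and an integer $K$ with $fK\in\mathbb N$. Until Section C.3, the constants $c,C$ may also depend on $\xi$ and $f$, but not on $d$ or on the parameters chosen below.

Let $d\ge2K$ be a multiple of $K$, and partition the coordinates into $K$ equal blocks. Let $\mathcal S$ be the family of unions of $fK$ blocks. For $S\in\mathcal S$, define the orthonormal vectors

$$
w=\frac{\mathbf 1}{\sqrt d},\qquad w_S=\frac{\mathbf 1_S-f\mathbf 1}{\sqrt{df(1-f)}} .
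$$

Let $\Lambda_S$ be diagonal with entries $\mu$ on $S$ and $L$ elsewhere. Let $Q_S$ be diagonal with entries $p_+$ on $S$ and $p_-$ elsewhere. Both preserve the plane spanned by $w$ and $w_S$.

Define $\Sigma_S$ to equal $\Lambda_S$ on the orthogonal complement of this plane. On the plane, in the basis $(w,w_S)$, let it equal

$$
\frac1{\mu+L}\begin{pmatrix}2\mu L&-\sqrt{\mu L}\,(L-\mu)\\-\sqrt{\mu L}\,(L-\mu)&\mu^2+L^2\end{pmatrix}. \tag{C.1}
$$

This matrix has trace $\mu+L$ and determinant $\mu L$, so $\mu I\preceq\Sigma_S\preceq LI$. The entries of $w$ and $w_S$ are $O(d^{-1/2})$. Therefore

$$
\max_i|(\Sigma_S-\Lambda_S)_{ii}|\le C/d,\qquad \|\Sigma_Sw\|_*\le Cd^{-\vartheta/(2+2\vartheta)}. \tag{C.2}
$$

Moreover, $w^\top Q_Sw=fp_++(1-f)p_-$ and $w^\top Q_Sw_S=\sqrt{f(1-f)}\,(p_+-p_-)$. It follows that

$$
w^\top Q_S\Sigma_Sw=-\gamma,\qquad \gamma:=\frac{\sqrt{\mu L}\;p_-}{1+\kappa}\,\Psi(f,\chi)>0. \tag{C.3}
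$$

The shift cycles through $\mathcal S$. It holds each $\Sigma_S$ for $N_0$ steps and then moves to the next task in $N_1$ equal linear increments. It is $\delta_0$-slow if $N_1\ge L/\delta_0$. Taking $N_1=1$ gives abrupt switches.

### C.2 An expanding cone

Let $\nu_S(x)=(\sigma^2+x^\top\Sigma_Sx)^{1/2}$. The mean field averaged over a cycle will be approximated by

$$
\Phi(x)=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\frac{Q_S\Sigma_Sx}{\nu_S(x)}=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}Q_S\nabla\nu_S(x).
$$

The next lemma shows that motion along $-\Phi$ is outward on the ray through $w$ and, to first order, does not amplify deviations from that ray.

**Lemma C.1 (The averaged field near the ray).** *Let $x=zw+y$, where $z>0$, $y\perp w$ and $\|y\|\le z$. Put $\bar\nu=(\sigma^2+2\mu Lz^2/(\mu+L))^{1/2}$. Then*

$$
\Big\|\Phi(x)+\frac{\gamma z}{\bar\nu}\,w-\mathcal Jy\Big\|\le\frac{C\|y\|^2}{\nu(x)^2},
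$$

*where $\mathcal J$ is a symmetric operator on $w^\perp$ with $0\preceq\mathcal J\preceq CI/\nu(x)$.*

*Proof.* The field $\Phi$ is equivariant under all coordinate permutations that preserve the partition into blocks. These act transitively on coordinates, so $\Phi(zw)$ is a multiple of $w$. Since $\nu_S(zw)=\bar\nu$ for every $S$, (C.3) gives $\Phi(zw)=-(\gamma z/\bar\nu)w$.

The function $\nu_S$ is the Euclidean norm of $(\sigma,\Sigma_S^{1/2}x)$. It is therefore convex. On the segment from $zw$ to $x$, its second and third derivatives have norms at most $C/\nu(x)$ and $C/\nu(x)^2$. Taylor's theorem gives the stated estimate with

$$
\mathcal J=\frac1{|\mathcal S|}\sum_SQ_S\nabla^2\nu_S(zw),\qquad
\nabla^2\nu_S(zw)=\frac{\Sigma_S}{\bar\nu}-\frac{z^2\,\Sigma_Sww^\top\Sigma_S}{\bar\nu^3}.
$$

It remains to prove symmetry and positivity on $w^\perp$. By equivariance, $\mathcal J_{ij}$ depends only on whether $i,j$ are equal, distinct within one block, or in different blocks. Let $\mathcal V$ be the space of vectors that are constant on each block. Then $\mathcal J$ is symmetric and acts as a scalar on each of $\mathbb Rw$, $\mathcal V\cap w^\perp$ and $\mathcal V^\perp$.

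On $\mathcal V^\perp$, each summand equals $Q_S\Lambda_S/\bar\nu$, so the scalar is positive. On $\mathbb Rw$, the scalar is $\frac{d}{dz}(-\gamma z/\bar\nu)=-\gamma\sigma^2/\bar\nu^3\le0$.

Both $Q_S$ and $\nabla^2\nu_S(zw)$ preserve $\mathcal V$ and are positive semidefinite. The trace of their product on $\mathcal V$ is thus nonnegative. Hence $\mathcal J$ has nonnegative trace on $\mathcal V$, which forces its scalar on $\mathcal V\cap w^\perp$ to be nonnegative. ∎

We now transfer this picture to Adam. At time $s$, write $e_s=zw+y$ with $y\perp w$, and set $H=(\sigma+z)/\alpha$. Given parameters $\eta$ and $H_0$, call $s$ *escaping* if

$$
z>0,\qquad \|y\|\le\eta z,\qquad H\ge H_0,\qquad z\ge\alpha H^{2/3},\qquad s\text{ is }\lceil H^{1/10}\rceil\text{-tame}.
$$

**Lemma C.2 (Growth over one window).** *For each $N_1$, one can choose $\eta\in(0,1/2)$, $d$, $N_0$, $H_0\ge1$ and $\iota,c_\star>0$, independently of $\alpha,\sigma,\epsilon$, so that the following holds. Suppose $s$ is escaping and*

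$$
\max_{S\in\mathcal S}\big|\epsilon/\nu_S(e_s)-\xi\big|\le\iota. \tag{C.4}
$$

*Let $N=\lceil\eta^2H\rceil$. Given $\mathcal F_s$, with probability at least $1-\alpha/z$, the time $s+N$ is escaping and*

$$
\langle e_{s+N},w\rangle\ge(1+c_\star)z,\qquad \max_{s\le t\le s+N}\|e_t-e_s\|\le z/2 .
$$

*Proof.* We choose $\eta$ first, then an integer $J$ together with $d$ and $\iota$, then $N_0$, and finally $H_0$. Put $x=e_s$, $\nu=\nu(x)$ and $n=\lceil H^{1/10}\rceil$. Note that $\sigma+z\le\nu\le2(\sigma+z)$.

*Step 1: apply the window estimate.* For large $H_0$, we have $n\le N$ and $h=\alpha N/\nu\in[\eta^2/2,2\eta^2]$. Since $b=\alpha U\sqrt d$, there is a constant $C_d$, allowed to depend on $d$, such that

$$
\rho\le C_d\,\alpha H^{3/5}\le C_dH^{-1/15}z\le\eta^2hz
$$

once $H_0$ is large. For large $d$, (C.2) gives $\|\Sigma_kw\|_*\le\eta$ for all $k$, including the interpolation steps. Thus $\omega(x)\le C\eta z/\nu$.

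Lemma A.4 therefore applies if $\eta$ is small. For large $H_0$, its failure probability is at most $1/H\le\alpha/z$. On its event, (A.3) gives $\|e_t-x\|\le C\eta^2z\le z/2$ throughout the window. The right side of (A.4) is at most $C\eta^{1+\vartheta}hz$.

*Step 2: average over the tasks.* Suppose $\Sigma_j=\Sigma_S$ whenever $|j-k|\le J$. Compare the scales $(a_{j,i}(x))_j$ with the constant sequence $\sqrt{(\Sigma_S)_{ii}}\,\nu_S(x)$.

For $k\le t\le k+J$, the two versions of $\bar v_t$ differ only at indices $j<k-J$. Their square roots thus differ by at most $C\nu\beta_2^{J/2}$ in $L^1$. Apply Lemma A.2 to these $t$, and the bound $p_{t,k}\le Cq^{t-k}/\nu$ to larger $t$. With Lemma A.1(3), this gives

$$
\left|(D_k(x))_{ii}-\frac{\pi\big((\Sigma_S)_{ii},\,\epsilon/\nu_S(x)\big)}{\nu_S(x)}\right|\le\frac{Ce^{-cJ}}\nu .
$$

By (C.2), (C.4) and continuity of $\pi$, choosing $J,d$ large and $\iota$ small makes $\|D_k(x)-Q_S/\nu_S(x)\|\le\eta^2/\nu$.

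For large $N_0$, the indices $k$ not covered by this estimate form at most an $\eta^2$ fraction of each cycle. For large $H_0$, incomplete cycles form at most an $\eta^2$ fraction of the window. Each exceptional term has norm at most $Cz/\nu$. Hence

$$
\Big\|\frac1N\sum_{k=s+1}^{s+N}D_k(x)\Sigma_kx-\Phi(x)\Big\|\le\frac{C\eta^2z}\nu .
$$

*Step 3: preserve the cone.* Combining the first two steps with Lemma C.1 gives

$$
e_{s+N}=(1+\gamma'h)zw+(I-\alpha N\mathcal J)y+E,\qquad \|E\|\le C\eta^{1+\vartheta}hz,
$$

where $\gamma'=\gamma\nu/\bar\nu\in[c,C]$. These constants do not depend on $\eta$ or $d$. We can therefore fix $\eta$ so small that $\|E\|\le\gamma'\eta hz/2$ and $0\preceq\alpha N\mathcal J\preceq I$ on $w^\perp$.

Write $e_{s+N}=z'w+y'$ with $y'\perp w$. Then

$$
z'\ge(1+\gamma'h/2)z,\qquad \|y'\|\le\eta z(1+\gamma'h/2)\le\eta z' .
$$

This proves the growth claim with $c_\star=c\eta^2$. The condition $z\ge\alpha H^{2/3}$ is equivalent to $z^3/(\sigma+z)^2\ge\alpha$, so it persists when $z$ increases. The condition $H\ge H_0$ persists as well. Finally, $s+N$ is $n$-tame, which suffices because $H$ has increased. ∎

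### C.3 Proofs of Theorems 3.2 and 4.1

Fix $N_1=\lceil L/\delta_0\rceil$ and the parameters of Lemma C.2. Constants may now depend on these choices.

Start at an escaping time $s$ with $\langle e_s,w\rangle=z_0$, and apply Lemma C.2 in successive windows for as long as (C.4) holds. Until a window fails, the values at the window endpoints satisfy $z_{j+1}\ge(1+c_\star)z_j$. Therefore

$$
\mathbb P(\text{some window fails}\mid\mathcal F_s)\le\sum_{j\ge0}\frac{\alpha}{(1+c_\star)^jz_0}\le\frac{C\alpha}{z_0}. \tag{C.5}
$$

Suppose (C.4) holds in every window and none fails. Then window $j$ ends by time $s+C((j+1)\sigma+z_j)/\alpha$, and $\|e_t\|\ge z_j/2$ throughout it. Since $j/z_j\to0$,

$$
\liminf_{t\to\infty}\|e_t\|/t\ge c\alpha. \tag{C.6}
$$

**Proof of Theorem 3.2.** For small $\alpha/\sigma$, the initial value $z_0=2(\alpha\sigma^2)^{1/3}$ is at most $\sigma$. It satisfies $z_0^3\ge\alpha(\sigma+z_0)^2$, and $H\ge\sigma/\alpha\ge H_0$. Since $v_0=0$, time $0$ is escaping.

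Because $\epsilon=\xi\sigma$, we have $|\epsilon/\nu_S(x)-\xi|\le\xi\sqrt L\,\|x\|/\sigma$. Thus (C.4) holds whenever $\|e_s\|\le c\sigma$, for a small constant $c$. Each window starting in this ball has length at most $C\sigma/\alpha$. Geometric growth forces an exit after at most $C\log(\sigma/\alpha)$ successful windows. By (C.5), the failure probability is at most $C(\alpha/\sigma)^{2/3}$. ∎

**Proof of Theorem 4.1.** Since $\kappa>\tau^4$, we may use the construction with $\xi=0$. If $\epsilon\le\iota\sigma$, then (C.4) holds everywhere. Time $0$ is escaping as in the preceding proof, so (C.5) and (C.6) prove part 1.

For part 2, fix arbitrary $\alpha,\sigma,\epsilon$. Condition (C.4) holds for all sufficiently large $z$, because $\nu_S(e_s)\ge\sqrt\mu\,z$. Hence there is $\bar z$ such that $\mathbb P(\mathcal E\mid\mathcal F_s)\ge1/2$ at every escaping time with $z\ge\bar z$.

*Step 1: reach the cone from any bounded state.* For $R\ge2$, let

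$$
\mathcal A_s(R)=\{\|e_s\|\le R,\ \|v_s\|_\infty\le R\}.
$$

On this event, $\|m_s\|_\infty\le U\sqrt R$. Suppose the next $n_1$ gradients all satisfy $\|g_t+\mathbf 1\|_\infty\le\eta/20$. After a number of steps bounded independently of $s$ and $n_1$, every coordinate of $-m_t/(1-\beta_1^t)$ and of $\sqrt{v_t/(1-\beta_2^t)}$ lies within $\eta/10$ of $1$. From then on, $\|(1+\epsilon)u_t+\mathbf 1\|_\infty\le\eta/4$. Consequently

$$
e_{s+n_1}=\frac{\alpha n_1\sqrt d}{1+\epsilon}\,(w+w')+O(1),\qquad \|w'\|\le\eta/4,
$$

where the remainder is bounded uniformly in $s$ and $n_1$. Also $\|v_{s+n_1}\|_\infty\le R$. For a sufficiently large fixed $n_1$, the time $s+n_1$ is therefore escaping with $z\ge\bar z$.

The gradient condition holds whenever $\|X_t-\mathbf 1\|_\infty\le\eta/50$ and the residual $\langle X_t,e_{t-1}\rangle-\sigma Z_t$ lies within $\eta/50$ of $-1$. During these steps, $\|e_{t-1}\|\le R+n_1b$. Since $\sigma>0$ and $\mu I\preceq\Sigma_t\preceq LI$, the conditional probability of this event is bounded below uniformly. It follows that, for some $p_R>0$ and all $s$,

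$$
\mathbb P(\mathcal E\mid\mathcal F_s)\ge p_R\qquad\text{on }\mathcal A_s(R). \tag{C.7}
$$

Taking $s=0$ and $R\ge\|e_0\|$ gives $\mathbb P(\mathcal E)>0$. Fatou's lemma then gives $\liminf_t\mathbb E\|e_t\|^2/t^2>0$.

*Step 2: prove divergence in probability.* By Lévy's zero–one law, $\mathbb P(\mathcal E\mid\mathcal F_s)\to0$ almost surely on $\mathcal E^c$. In view of (C.7), $\mathcal A_s(R)$ occurs only finitely often on $\mathcal E^c$. It also occurs only finitely often on $\mathcal E$, by definition. Hence $\mathbb P(\mathcal A_t(R))\to0$ for every $R$.

It remains to remove the restriction on $v_t$. If $\|e_t\|\le R$, then $\|e_{t-j-1}\|\le R+(j+1)b$ for $0\le j<t$. On this event,

$$
\|v_t\|_\infty\le\sum_{j=0}^{t-1}\beta_2^j\|X_{t-j}\|^2\Big(\|X_{t-j}\|\big(R+(j+1)b\big)+\sigma|Z_{t-j}|\Big)^2 .
$$

The expectation of the right side is bounded by a constant $C_R$ independent of $t$. For every $R'\ge R$, Markov's inequality gives

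$$
\mathbb P(\|e_t\|\le R)\le\mathbb P(\mathcal A_t(R'))+C_R/R' .
$$

Let $t\to\infty$ and then $R'\to\infty$. This proves that $\|e_t\|\to\infty$ in probability. ∎
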